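\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\En}{\mathbb{E}_n}

\begin{document}

\title{Elementary asymptotics for independent component models of replicated point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the consistency and the asymptotic distribution of the penalized likelihood estimator of Gervini (2015), boundary cases included. The rescaled estimator solves a quadratic program exactly, so its limit follows by continuous mapping, without empirical processes or a preliminary rate of convergence. We spell out the conditions used on the score distribution, and as an application we show that for Gamma scores the theorem holds whenever the components are distinct and the information matrix is well defined.
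\end{abstract}

\section{Introduction}

Point patterns are often recorded many times over the same region, as with the daily crime locations of a city or the spike trains of a neuron in repeated trials. The intensity then changes from one replication to the next, and this variation can be modeled. Wu et al.~(2013) did so with principal components. Gervini (2015) wrote the intensity as a combination of nonnegative components with independent scores, and estimated them by penalized maximum likelihood. The main theorem of that paper, its Theorem 2, says that the rescaled estimation error converges to the maximizer of a Gaussian quadratic function over a cone. The cone appears because some of the true coefficients may be zero.

Limits of this kind go back to Chernoff (1954), and general treatments are given by Self and Liang (1987), Geyer (1994) and Andrews (1999). The usual argument, once consistency is known, has three steps: prove a $\sqrt n$ rate, approximate the criterion by a quadratic uniformly on shrinking neighborhoods, and transfer the approximation to the maximizers. Gervini (2015, 2019) relies on Geyer's version, which uses stochastic equicontinuity and epiconvergence. (The details are in supplements that we have not seen.) Among recent papers, Cox (2022) works through an argmax theorem, and Lee et al.~(2026) start from the outcome of the three steps and describe the limit explicitly. Brunel (2025) treats convex losses, but the log-likelihood is not concave here. Consistency is a separate problem, because the parameter space is not compact; for mixtures it is normally proved by a covering argument (Kiefer and Wolfowitz, 1956; Pfanzagl, 1988; Chen, 2017).

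The proof in this paper needs neither the three steps nor the covering. If the Hessian is averaged between the true parameter and the estimator, the first-order condition for the estimator becomes the optimality condition of a quadratic program over the limiting cone, with no remainder. For consistency we bound the logarithm by a tangent line. The bound is linear in the density, so the parameter comes out of the sample averages and the ordinary law of large numbers is enough.

The individual devices are classical. The linearization is that of Cram\'er (1946), applied to an inequality. The closest earlier work we know is King and Rockafellar (1993), who also obtain constrained limits from first-order conditions, by way of an implicit function theorem for generalized equations; see also Shapiro (2000). Our continuity estimate is the standard one for variational inequalities (Lions and Stampacchia, 1967). The tangent-line bound is the one behind the variational formula for relative entropy (Donsker and Varadhan, 1975), and letting the scores take the value $\infty$ is the compactification of Kiefer and Wolfowitz (1956). For identifiability we use the differentiation argument of the Darmois--Skitovich theorem (Kagan et al., 1973); the role of scores whose support reaches zero was noted by Plumbley (2002).

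We describe the model in Section \ref{sec:model}, state the theorems in Section \ref{sec:asymp}, and check their assumptions for Gamma scores in Section \ref{sec:gamma}. All proofs are in the Supplementary Material at the end of the paper, and none of them uses a result from the papers cited above.

\section{Mixture representation for the likelihood}\label{sec:model}

Let $B$ be a bounded region and let $\bbe=(\beta_1,\ldots,\beta_q)^T$ be nonnegative functions, linearly independent in $L^1(B)$, with $\ba=\int_B\bbe$. We observe $n$ independent copies of a process $X$ on $B$ that is conditionally Poisson with intensity
\begin{equation}\label{eq:model}
\Lambda(t)=\sum_{k=1}^pU_k\phi_k(t),\qquad \phi_k=\bc_k^T\bbe .
\end{equation}
The scores $U_k$ are independent and nonnegative, and their joint law $G_{\bet}$ is indexed by $\bet$ in an open set $\mathcal H\subseteq\mathbb R^r$. The parameter is $\bth=(\bc,\bet)\in\Theta=\mathcal C\times\mathcal H$, where
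\[
\mathcal C=\{\bc=(\bc_1,\ldots,\bc_p):\ \bc_k\ge0,\ \ba^T\bc_k=1\text{ for all }k\}.
\]
Let $N$ be the number of points and $S=\sum_kU_k$. Listing the points in random order, we regard a realization $x=(t_1,\ldots,t_m)$ as an element of $\bigcup_{m\ge0}B^m$, with density
\begin{equation}\label{eq:density}
f(x;\bth)=\frac1{m!}E_{\bet}\Big\{e^{-S}\prod_{i=1}^m\Lambda(t_i)\Big\}.
\end{equation}
With $\En$ denoting the average over the replications, the estimator $\hat\bth_n$ maximizes
\[
\rho_n(\bth)=\En\log f(X;\bth)-\zeta_nP(\bth)
\]
over $\Theta$. The roughness penalty $P$ is a nonnegative quadratic form in $\bc$, and $\zeta_n\ge0$ may be random. We write $\bth_0$ for the true parameter, $f_0$ for its density and $E_0$ for expectation under it.

We will use two consequences of (\ref{eq:density}). First, expanding the product in the basis functions gives
\begin{equation}\label{eq:mixture}
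f(x;\bth)=\sum_{\nu}\pi_\nu(\bth)\,b_\nu(x),\qquad \nu\in\{0,1,\ldots\}^q .
\end{equation}
Here $\pi_\nu(\bth)$ is the probability that each $\beta_j$ contributes $\nu_j$ points. The function $b_\nu$ is the density of $|\nu|=\sum_j\nu_j$ independent points in random order, $\nu_j$ of which have density $\beta_j/a_j$. It is supported on $B^{|\nu|}$ and does not depend on $\bth$.

Second, for measurable $g:B\to[0,1]$ let $h_g(x)=\prod_i\{1-g(t_i)\}$. Summing the exponential series gives $E_{\bth}h_g=E_{\bet}\exp(-\int_Bg\Lambda)$, that is,
\begin{equation}\label{eq:laplace}
\log E_{\bth}h_g=\sum_{k=1}^p\psi_k(\bc_k^T\bs;\bet),\qquad
\psi_k(z;\bet)=\log E_{\bet}e^{-zU_k},\qquad \bs=\int_Bg\bbe .
\end{equation}
The set of all such $\bs$ is convex, contains the origin, and spans $\mathbb R^q$ because the $\beta_j$s are linearly independent. So its interior $O$ is nonempty and has the origin in its closure. For $\bs\in O$ we have $0<s_j<a_j$, and hence $0<\bc_k^T\bs<1$.

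\section{Asymptotics}\label{sec:asymp}

Gervini (2015) leaves the family $\{G_{\bet}\}$ arbitrary and does not list regularity conditions in the theorems. Some are unavoidable: a periodic parameterization $\bet\mapsto G_{\bet}$, for instance, makes consistent estimation impossible. We therefore state them explicitly.

A convention about labels is also needed. Call a permutation of $\{1,\ldots,p\}$ a \emph{symmetry} if permuting the scores by it maps the family $\{G_{\bet}\}$ onto itself. Applying a symmetry to both components and scores does not change $\rho_n$. We say that $\bth$ is \emph{aligned} if no symmetry brings $\bc$ closer to $\bc_0$, and we take $\hat\bth_n$ to be a measurable aligned maximizer. If a sample admits no maximizer, $\hat\bth_n$ may be any aligned point with $\rho_n(\hat\bth_n)\ge\rho_n(\bth_0)$.

\begin{description}
\item[A1] The true components $\phi_{0k}$ are distinct and the true scores are not constant. There is no $\mathbf d\ne\mathbf0$ such that $\sum_kd_k\phi_{0k}=0$ and $U_k+d_k\ge0$ almost surely for all $k$.

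\item[A2] $E_0\log(1+S)<\infty$. If $G_{\bet_n}\to G_{\bet_0}$ weakly, then $\bet_n\to\bet_0$. If the image of $G_{\bet_0}$ under a permutation is a weak limit of laws in the family, then that permutation is a symmetry.
\end{description}

Scores with densities, as in the original model, are not constant. The rest of A1 is necessary for the decomposition (\ref{eq:model}) to be identifiable, since equal components can trade parts of their scores and $\bU+\mathbf d$ gives the same $\Lambda$ as $\bU$. The condition on $\mathbf d$ holds if the $\phi_{0k}$s are linearly independent. It also holds if zero is in the support of every $U_k$, because then $\mathbf d\ge0$, while integration over $B$ gives $\sum_kd_k=0$.

\begin{theorem}\label{thm:cons}
Assume A1 and A2, and let $\zeta_n\to0$ in probability. Then $\hat\bth_n\overset{P}{\to}\bth_0$.
\end{theorem}

The tangent cone of $\Theta$ at $\bth_0$ is
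\[
\Delta_0=\{(\bv_1,\ldots,\bv_p):\ \ba^T\bv_k=0\text{ for all }k,\ \ v_{kj}\ge0\text{ if }c_{0,kj}=0\}\times\mathbb R^r .
\]
Since $\mathcal C$ is a polyhedron and $\mathcal H$ is open, $\Theta$ and $\bth_0+\Delta_0$ have the same intersection with any sufficiently small closed ball around $\bth_0$. We denote such an intersection by $\Theta_0$.

Derivatives are taken within the linear span $V$ of $\Delta_0$, and are one-sided on the boundary. Thus gradients are vectors in $V$ and Hessians are symmetric operators on $V$. Using ambient coordinates instead would not change the function $W$ below on $\Delta_0$. Gervini (2015) defines the information matrix by
\begin{equation}\label{eq:fisher}
\bF_0=E_0\{\nabla\log f(X;\bth_0)\nabla\log f(X;\bth_0)^T\}=-E_0\{\nabla^2\log f(X;\bth_0)\},
\end{equation}
and our last assumption is the usual likelihood regularity that goes with this definition.

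\begin{description}
\item[A3] For some $\Theta_0$, $\log f(X;\cdot)$ is almost surely twice continuously differentiable on $\Theta_0$, and $E_0\sup_{\Theta_0}\|\nabla^2\log f(X;\bth)\|<\infty$. The gradient $\nabla\log f(X;\bth_0)$ has mean zero, (\ref{eq:fisher}) holds, and $\bF_0$ is positive definite on $V$.
\end{description}

\begin{theorem}\label{thm:limit}
Assume A1--A3, and let $\sqrt n\zeta_n\to\kappa<\infty$ in probability. Then $\rho_n$ attains its maximum with probability tending to one, and $\sqrt n(\hat\bth_n-\bth_0)\overset{D}{\to}\bde(\bZ)$. Here $\bZ\sim\mathrm N(\mathbf0,\bF_0)$ and $\bde(\bZ)$ is the unique point of $\Delta_0$ that maximizes
\[
W(\bde)=\{\bZ-\kappa\nabla P(\bth_0)\}^T\bde-\tfrac12\bde^T\bF_0\bde .
\]
\end{theorem}

No restriction is placed on the number of active constraints. When there are none, $\Delta_0=V$ and the limit is $\mathrm N(-\kappa\bF_0^{-1}\nabla P(\bth_0),\bF_0^{-1})$ on $V$. Assumptions A1 and A2 serve only for existence and consistency. Under A3 alone, the proof gives the same limit for any consistent sequence of local maximizers.

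\section{Application: Gamma scores}\label{sec:gamma}

The domination in A3 is not obvious when some components vanish on part of $B$, as happens with splines. We show that it follows from (\ref{eq:fisher}) and a condition on the scores alone. Expanding (\ref{eq:density}) in the components gives
\begin{equation}\label{eq:labels}
f(x;\bth)=\sum_{y\in\{1,\ldots,p\}^m}\tau_y(\bet)\prod_{i=1}^m\phi_{y_i}(t_i),\qquad
\tau_y(\bet)=\frac{E_{\bet}(e^{-S}U_{y_1}\cdots U_{y_m})}{m!},
\end{equation}
where $\tau_y$ is the probability that $N=m$ and each $t_i$ comes from component $y_i$. Below, $\partial$ and $\partial^2$ stand for any first and second partial derivative.

\begin{description}
\item[A4] On a neighborhood of $\bet_0$ all the $\tau_y$s are positive and twice continuously differentiable, and there is a function $K=K(m)\ge m+1$ such that $E_{\bet}\{K(N)^4\}$ is bounded and
\[
|\partial\tau_y|\le K\tau_y,\qquad|\partial^2\tau_y|\le K^2\tau_y,\qquad
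\tau_y\le K\tau_{y'}\ \text{ if $y$ and $y'$ differ in one entry.}
\]
\end{description}

\begin{theorem}\label{thm:reg}
Assume A1 and A4, and let $\bar\beta=\sum_j\beta_j$ and $\bar\phi=\sum_k\phi_{0k}$. The two expectations in (\ref{eq:fisher}) are finite and equal if and only if
\begin{equation}\label{eq:integral}
\int_B\bar\beta^2/\bar\phi<\infty\qquad(\text{with }0/0=0).
\end{equation}
In that case A3 holds, provided the $\bet$-block of $\bF_0$ is nonsingular.
\end{theorem}

The proviso costs nothing: if that block is singular, $W$ is invariant under translation along a line contained in $\Delta_0$, and $\bde(\bZ)$ is not defined.

The family used for estimation in Gervini (2015) has $U_k\sim\mathrm{Gamma}(\alpha_k,\sigma)$, with a common scale $\sigma$ and $\mathcal H=(0,\infty)^{p+1}$. For it, all the assumptions can be verified.

\begin{theorem}\label{thm:gamma}
For Gamma scores and distinct true components, A1, A2 and A4 hold. Moreover, A3 holds whenever $\bF_0$ is well defined by (\ref{eq:fisher}).
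\end{theorem}

Distinctness cannot be dropped, since for $\phi_{01}=\phi_{02}$ the true law depends on $\alpha_1$ and $\alpha_2$ only through their sum. So for Gamma scores Theorem \ref{thm:limit} holds, with the maximum taken over the whole noncompact space $\Theta$, in every case where the parameter is identifiable up to labels and the statement is meaningful. Condition (\ref{eq:integral}) is satisfied if each $\beta_j$ appears in at least one true component. It is also satisfied if the $\beta_j$s are bounded above and away from zero on $B$, like the Gaussian kernels used in that paper for the Chicago data.

\section*{References}

\begin{description}
\item Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} \textbf{67} 1341--1383.

\item Brunel, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

\item Chen, J. (2017). Consistency of the MLE under mixture models. \emph{Statistical Science} \textbf{32} 47--63.

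\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{The Annals of Mathematical Statistics} \textbf{25} 573--578.

\item Cox, G.F. (2022). A generalized argmax theorem. arXiv:2209.08793.

\item Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics.} Princeton University Press, Princeton.

\item Donsker, M.D., and Varadhan, S.R.S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics} \textbf{28} 1--47.

\item Gervini, D. (2015). Independent component models for replicated point processes. arXiv:1506.00137.

\item Gervini, D. (2019). Doubly stochastic models for replicated spatio-temporal point processes. arXiv:1903.09253.

\item Geyer, C.J. (1994). On the asymptotics of constrained M-estimation. \emph{The Annals of Statistics} \textbf{22} 1993--2010.

\item Kagan, A.M., Linnik, Yu.V., and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics.} Wiley, New York.

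\item Kiefer, J., and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{The Annals of Mathematical Statistics} \textbf{27} 887--906.

\item King, A.J., and Rockafellar, R.T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. \emph{Mathematics of Operations Research} \textbf{18} 148--162.

\item Lee, J., Bhattacharya, A., and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

\item Lions, J.-L., and Stampacchia, G. (1967). Variational inequalities. \emph{Communications on Pure and Applied Mathematics} \textbf{20} 493--519.

\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{Journal of Statistical Planning and Inference} \textbf{19} 137--158.

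\item Plumbley, M.D. (2002). Conditions for nonnegative independent component analysis. \emph{IEEE Signal Processing Letters} \textbf{9} 177--180.

\item Self, S.G., and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{Journal of the American Statistical Association} \textbf{82} 605--610.

\item Shapiro, A. (2000). On the asymptotics of constrained local $M$-estimators. \emph{The Annals of Statistics} \textbf{28} 948--960.

\item Wu, S., M\"uller, H.-G., and Zhang, Z. (2013). Functional data analysis for point processes with rare events. \emph{Statistica Sinica} \textbf{23} 1--23.
\end{description}

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Identifiability}

For a finite random variable $U\ge0$, the function $\psi(z)=\log Ee^{-zU}$ is analytic on $(0,\infty)$ and tends to zero as $z\to0$. It grows at most linearly, because $0\ge\psi(z)\ge-uz+\log\Pr(U\le u)$ for every $u\ge0$. So if such a function, or a difference of two, is a polynomial on an interval, it is a multiple of $z$. In particular, $\psi$ is a polynomial only if $U$ is constant. From now on $\psi_k=\psi_k(\cdot\,;\bet_0)$.

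\begin{lemma}\label{lem:ridge}
Let $\be_1,\ldots,\be_L\ge0$ be distinct vectors with $\ba^T\be_l=1$, and let $\chi_1,\ldots,\chi_L$ be analytic on $(0,1)$. If $\sum_l\chi_l(\be_l^T\bs)=0$ on $O$, then every $\chi_l$ is a polynomial.
\end{lemma}

\begin{proof}
No two $\be_l$s are proportional, so for $l\ge2$ there is a $\bw_l$ with $\bw_l^T\be_l=0$ and $\bw_l^T\be_1=1$. Differentiating along $\bw_2,\ldots,\bw_L$ leaves $\chi_1^{(L-1)}(\be_1^T\bs)=0$ on $O$. Hence $\chi_1$ is a polynomial, by analyticity. The same argument applies to the other $\chi_l$s.
\end{proof}

\begin{lemma}\label{lem:ident}
Assume A1. Let $\bc^*\in\mathcal C$, and let $\psi_k^*(z)=\log Ee^{-zU_k^*}$ for finite $U_k^*\ge0$. Suppose that $\sum_k\psi_k^*(\bc_k^{*T}\bs)=\sum_k\psi_k(\bc_{0k}^T\bs)$ on $O$. Then, after a permutation of the starred labels, $\bc_k^*=\bc_{0k}$ and $U_k^*$ has the true law of $U_k$ for all $k$.
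\end{lemma}

\begin{proof}
Collect the terms that have the same coefficient vector and apply Lemma \ref{lem:ridge}. If some $\bc_{0k}$ were not among the $\bc_l^*$s, then $\psi_k$ would be a polynomial and $U_k$ would be constant. So the $p$ distinct vectors $\bc_{0k}$ are the $\bc_l^*$s in some order, and we relabel to make $\bc^*=\bc_0$. Each $\psi_k-\psi_k^*$ is now a polynomial, hence equal to $d_kz$ for some $d_k$. This means that $U_k^*$ has the law of $U_k+d_k$, so $U_k+d_k\ge0$. The hypothesis becomes $\sum_kd_k\bc_{0k}=\mathbf0$, and A1 gives $\mathbf d=\mathbf0$.
\end{proof}

\subsection{Consistency}

Let $R_{\bth}=f(\cdot\,;\bth)/f_0$.

\begin{lemma}\label{lem:tangent}
Assume $E_0\log(1+S)<\infty$, and fix a measurable $h$ with $0\le h\le1$. With probability one, every sequence $\bth_n$ with $\liminf_n\En\log R_{\bth_n}\ge0$ satisfies $E_{\bth_n}h\to E_0h$.
\end{lemma}

\begin{proof}
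Let $\bar f=\sum_\nu b_\nu$. By (\ref{eq:mixture}) and $\log u\le u$, for every $\bth$ we have on $B^m$
\[
\log R_{\bth}\le Q:=(q+2)\log(m+1)+(m+1)^{-q-2}\bar f/f_0 .
\]
Here $E_0Q<\infty$, because $\int_{B^m}\bar f\le(m+1)^q$ and, by Jensen's inequality, $E_0\log(1+N)\le E_0\log(1+S)$.

Fix an integer $M$ and a rational $\epsilon$ with $|\epsilon|\le1/2$. For $m>M$ we bound $\log R_{\bth}$ by $Q$. For $m\le M$ we use $\log u\le u-1$ in the form
\[
\log R_{\bth}\le(1+\epsilon h)R_{\bth}-1-\log(1+\epsilon h).
\]
By (\ref{eq:mixture}),
\begin{align*}
\En\log R_{\bth}\le{}&\sum_{|\nu|\le M}\pi_\nu(\bth)\,\En\{(1+\epsilon h)b_\nu/f_0\}\\
&-\En[\{1+\log(1+\epsilon h)\}\mathbb I(N\le M)]+\En\{Q\,\mathbb I(N>M)\}.
\end{align*}
The right side contains finitely many averages, and none of them involves $\bth$. With probability one they converge to their expectations, simultaneously for all $M$ and $\epsilon$. Since $E_0\{(1+\epsilon h)b_\nu/f_0\}\le\int(1+\epsilon h)b_\nu$, the sum is at most $1+\epsilon E_{\bth}h+o(1)$, uniformly in $\bth$. Put $\bth=\bth_n$, let $n\to\infty$, and then let $M\to\infty$. We obtain
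\[
\liminf_n\epsilon E_{\bth_n}h\ge E_0\log(1+\epsilon h)\ge\epsilon E_0h-\epsilon^2 .
\]
Dividing by $|\epsilon|$ and letting $\epsilon\to0$ from each side proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
By the subsequence criterion for convergence in probability, we may assume that $\zeta_n\to0$ almost surely. Choose countably many $g$s whose vectors $\bs$ form a dense subset of $O$. Fix a sample path on which $\zeta_n\to0$ and Lemma \ref{lem:tangent} holds for all the corresponding $h_g$s. We show that \emph{every} aligned sequence $\bth_n=(\bc_n,\bet_n)$ with $\rho_n(\bth_n)\ge\rho_n(\bth_0)$ converges to $\bth_0$.

Such a sequence has $\En\log R_{\bth_n}\ge-\zeta_nP(\bth_0)\to0$, so $E_{\bth_n}h_g\to E_0h_g$. Any subsequence has a further subsequence along which $\bc_n\to\bc^*\in\mathcal C$ and the law of each $U_k$ under $\bet_n$ converges weakly on the compact space $[0,\infty]$, say to that of $U_k^*$. If $z_n\to z>0$, then $e^{-z_nu}\to e^{-zu}$ uniformly in $u\in[0,\infty]$. So (\ref{eq:laplace}) gives
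\[
\prod_kE\exp(-U_k^*\bc_k^{*T}\bs)=\prod_kE_0\exp(-U_k\bc_{0k}^T\bs)
\]
on a dense subset of $O$, and by continuity on all of $O$. Letting $\bs\to\mathbf0$ shows that the $U_k^*$s are finite.

By Lemma \ref{lem:ident}, $(\bc_n,G_{\bet_n})$ converges along this subsequence to the image of $(\bc_0,G_{\bet_0})$ under a permutation, which is a symmetry by A2. If it were not the identity, we would have $\bc^*\ne\bc_0$, and its inverse would eventually bring $\bc_n$ closer to $\bc_0$, contradicting alignment. Hence $\bc_n\to\bc_0$ and $G_{\bet_n}\to G_{\bet_0}$, and A2 gives $\bet_n\to\bet_0$.
\end{proof}

\subsection{Asymptotic distribution}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
On the sample paths of the preceding proof, all aligned points with $\rho_n(\bth)\ge\rho_n(\bth_0)$ eventually lie in the compact set $\Theta_0$, where $\rho_n$ is continuous. So a maximizer exists with probability tending to one.

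For $\bz\in V$ and $\bF$ positive definite, let $\Pi(\bz,\bF)$ be the unique maximizer of $\bz^T\bde-\frac12\bde^T\bF\bde$ over the closed convex set $\Delta_0$. By concavity, a point $\bde\in\Delta_0$ equals $\Pi(\bz,\bF)$ if and only if
\begin{equation}\label{eq:vi}
(\bz-\bF\bde)^T(\bde'-\bde)\le0\quad\text{for all }\bde'\in\Delta_0 .
\end{equation}
The map $\Pi$ is continuous. Indeed, adding the inequalities (\ref{eq:vi}) for $\bde=\Pi(\bz,\bF)$ and $\bde'=\Pi(\bz',\bF')$ gives
\[
(\bde'-\bde)^T\bF'(\bde'-\bde)\le\{\bz'-\bz-(\bF'-\bF)\bde\}^T(\bde'-\bde),
\]
so $\lambda_{\min}(\bF')\|\bde'-\bde\|\le\|\bz'-\bz\|+\|\bF'-\bF\|\,\|\bde\|$.

By Theorem \ref{thm:cons} we may work on the event that $\hat\bth_n$ is a maximizer and lies in the interior of the ball that defines $\Theta_0$. Let
\[
\hat\bde_n=\sqrt n(\hat\bth_n-\bth_0),\qquad
\bZ_n=\sqrt n\,\nabla\rho_n(\bth_0),\qquad
\bF_n=-\int_0^1\nabla^2\rho_n\{\bth_0+u(\hat\bth_n-\bth_0)\}\,du .
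\]
The central limit theorem gives $\bZ_n\overset{D}{\to}\bZ-\kappa\nabla P(\bth_0)$. Next, let $\Omega_\epsilon$ be the supremum of $\|\nabla^2\log f(X;\bth)-\nabla^2\log f(X;\bth_0)\|$ over $\bth\in\Theta_0$ within distance $\epsilon$ of $\bth_0$. When $\|\hat\bth_n-\bth_0\|\le\epsilon$,
\[
\|\bF_n+\En\nabla^2\log f(X;\bth_0)\|\le\En\Omega_\epsilon+\zeta_n\|\nabla^2P\| .
\]
By dominated convergence $E_0\Omega_\epsilon\to0$ as $\epsilon\to0$, so the law of large numbers gives $\bF_n\overset{P}{\to}\bF_0$. In particular, $\bF_n$ is positive definite with probability tending to one.

For any $\bde'\in\Delta_0$, an initial piece of the segment from $\hat\bth_n$ to $\bth_0+\bde'/\sqrt n$ lies in $\Theta_0$. Therefore $\nabla\rho_n(\hat\bth_n)^T(\bde'-\hat\bde_n)\le0$. But $\sqrt n\,\nabla\rho_n(\hat\bth_n)=\bZ_n-\bF_n\hat\bde_n$ by the fundamental theorem of calculus, so this inequality is (\ref{eq:vi}). Thus, with probability tending to one,
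\[
\hat\bde_n=\Pi(\bZ_n,\bF_n).
\]
Slutsky's lemma and the continuous mapping theorem give $\hat\bde_n\overset{D}{\to}\Pi\{\bZ-\kappa\nabla P(\bth_0),\bF_0\}=\bde(\bZ)$.
\end{proof}

\subsection{Verification of the assumptions}

Let $m_k=m_k(y)$ be the number of entries of $y$ equal to $k$.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Suppose first that (\ref{eq:integral}) holds. Then $\bar\beta=0$ almost everywhere on $\{\bar\phi=0\}$, so no $\bth$ puts points in that set and we delete it from $B$.

\emph{Domination.} Take $\Theta_0$ so small that A4 applies on it and $\bc\ge\bc_0/2$ coordinatewise. Then $f>0$, and $\beta_j\le\omega\sum_l\phi_l$ with $\omega=2\bar\beta/\bar\phi$. Differentiate (\ref{eq:labels}) as a polynomial in $\bc$, insert this bound, and use A4 to change the label $y_i$ from $k$ to $l$:
\[
0\le\frac{\partial f}{\partial c_{kj}}=\sum_i\sum_{y:\,y_i=k}\tau_y\,\beta_j(t_i)\prod_{i'\ne i}\phi_{y_{i'}}(t_{i'})\le K\sum_i\omega(t_i)\,f .
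\]
A second derivative in $\bc$ is bounded in the same way, by changing two labels, and each derivative in $\bet$ costs a factor $K$. So with $T=K\{1+\sum_i\omega(t_i)\}$ we have $|\partial f|\le Tf$ and $|\partial^2f|\le T^2f$ on $\Theta_0$, whence $|\partial^2\log f|\le2T^2$. Under $\bth_0$ and given the labels, each $t_i$ has density at most $\bar\phi$. By the Cauchy--Schwarz inequality, A4 and (\ref{eq:integral}),
\[
E_0T^2\le E_0\Big\{K(N)^2(N+1)\Big(1+N\int_B\omega^2\bar\phi\Big)\Big\}<\infty .
\]

\emph{Moment identities.} For bounded $h$, the integral $\int_{B^m}hf$ may be differentiated under the integral sign, since on $B^m$ the density is a finite combination of fixed integrable functions. By (\ref{eq:labels}), its first and second derivatives on $\Theta_0$ are at most a constant times $K(m)^2\Pr_{\bet}(N=m)$. The sum of these bounds over $m>M$ is at most a constant times $E_{\bet}\{K(N)^4\}/M^2$, so the differentiated series converge uniformly. Hence $E_{\bth}h$ may be differentiated twice under the integral sign. Taking $h=1$ gives $\int\nabla f=0$ and $\int\nabla^2f=0$. Since $f_0>0$, these are the zero mean in A3 and the equality (\ref{eq:fisher}).

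\emph{Positive definiteness.} Let $\bde=(\bv_1,\ldots,\bv_p,\bga)\in V$ satisfy $\bde^T\bF_0\bde=0$. Then $\bde^T\nabla f(\cdot\,;\bth_0)=0$ almost everywhere, so the derivative of (\ref{eq:laplace}) along $\bde$ vanishes:
\begin{equation}\label{eq:null}
\sum_k\{(\bv_k^T\bs)\,\psi_k'(\bc_{0k}^T\bs)+\dot\psi_k(\bc_{0k}^T\bs)\}=0\quad\text{on }O .
\end{equation}
Here $\dot\psi_k(z)=\bga^T\nabla_{\bet}\psi_k(z;\bet_0)$. This derivative exists and is analytic on $(0,1)$ by A4, because $\exp\psi_k(z;\bet)=\sum_m\sum_y\tau_y(\bet)(1-z)^{m_k}$.

Suppose $\bv_1\ne\mathbf0$. Since $\ba^T\bv_1=0$, it is not a multiple of $\bc_{01}$, so there is a $\bw$ with $\bw^T\bc_{01}=0$ and $\bw^T\bv_1=1$. Take $\bw_2,\ldots,\bw_p$ as in Lemma \ref{lem:ridge}, with $\be_l=\bc_{0l}$. Differentiating (\ref{eq:null}) once along $\bw$ and twice along each $\bw_l$ leaves $\psi_1^{(2p-1)}(\bc_{01}^T\bs)=0$. Then $U_1$ is constant, contrary to A1. So $\bv_1=\mathbf0$, and likewise every $\bv_k=\mathbf0$. If the $\bet$-block is nonsingular, then also $\bga=\mathbf0$, and A3 is proved.

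\emph{Necessity of (\ref{eq:integral}).} Suppose instead that the expectations in (\ref{eq:fisher}) are finite and equal. By (\ref{eq:labels}), $f_0(x)>0$ exactly when all points of $x$ lie in $B_+=\{\bar\phi>0\}$. Fix $j$, replace $\phi_{01}$ by $(1-u)\phi_{01}+u\beta_j/a_j$, and let $\varepsilon=\int_{B\setminus B_+}\beta_j/a_j$. Then $\int_{B_+^m}f=\sum_y\tau_y(1-u\varepsilon)^{m_1}$, and (\ref{eq:fisher}) in this direction reads
\[
0=\int_{\{f_0>0\}}\frac{\partial^2f}{\partial u^2}\Big|_{u=0}=\varepsilon^2\sum_m\sum_y\tau_y\,m_1(m_1-1).
\]
So $\varepsilon=0$. Finiteness of the $m=1$ term of the first expectation gives $\int_{B_+}(\beta_j/a_j-\phi_{01})^2/\bar\phi<\infty$. Since $\phi_{01}^2/\bar\phi\le\phi_{01}$ and $j$ is arbitrary, (\ref{eq:integral}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
Gamma scores are not constant and have zero in their support, so A1 holds. They have finite means, and every permutation is a symmetry. Weak convergence of $G_{\bet_n}$ to $G_{\bet_0}$ implies, for each $z>0$, convergence of
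\[
\frac{E_{\bet}(e^{-zU_k})}{E_{\bet}(U_ke^{-zU_k})}=\frac1{\alpha_k\sigma}+\frac z{\alpha_k}
\]
to its value at $\bet_0$. Hence $\bet_n\to\bet_0$, which proves A2. Next,
\[
\tau_y=\frac{\sigma^m}{m!\,(1+\sigma)^{m+\sum_k\alpha_k}}\prod_{k=1}^p\alpha_k(\alpha_k+1)\cdots(\alpha_k+m_k-1).
\]
Uniformly near $\bet_0$, the first and second derivatives of $\log\tau_y$ are $O(m+1)$. So is the ratio $\tau_y/\tau_{y'}=(\alpha_k+m_k-1)/(\alpha_l+m_l)$ obtained by changing one label from $k$ to $l$. The count $N$ is negative binomial, with locally bounded fourth moment. Thus A4 holds with $K$ a multiple of $m+1$.

Finally, suppose (\ref{eq:fisher}) holds and $\bde^T\bF_0\bde=0$. The preceding proof gives (\ref{eq:null}) with every $\bv_k=\mathbf0$. By Lemma \ref{lem:ridge}, each
\[
-\dot\psi_k(z)=\gamma_k\log(1+\sigma z)+\gamma_{p+1}\frac{\alpha_kz}{1+\sigma z}
\]
is a polynomial on $(0,1)$, and by analyticity on $(0,\infty)$. It is $o(z)$ at infinity and vanishes at zero, so it vanishes identically. Letting $z\to\infty$ gives $\gamma_k=0$ and then $\gamma_{p+1}=0$. So $\bF_0$ is positive definite, and A3 follows from Theorem \ref{thm:reg}.
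\end{proof}

\end{document}
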